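# A topological obstruction to well-conditioned score-based normalizing flows for high-dimensional Fokker–Planck equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based normalizing flows solve a Fokker–Planck (FP) equation by transporting particles, together with their score, along a learned velocity field. This work shows that such flows cannot always be both accurate and well conditioned in high dimensions. For infinitely many dimensions $d$, we construct a Langevin dynamic with a Gaussian initial density and a sparse convex potential whose Hessian is arbitrarily close to the identity. During a fixed time window, every bi-Lipschitz flow from a Gaussian with condition number below $c\sqrt d$ has mean squared score error at least $cd$. If the flow map has a bounded Lipschitz constant, a smaller error requires an exponentially large inverse Jacobian. The proof uses a covering space built from a locally testable code.

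In contrast, for any smooth Lipschitz drift and well-conditioned Gaussian initial density, fields with a dimension-free Lipschitz constant approximate the velocity and the density to any fixed accuracy per coordinate on a finite horizon. In our example, consider the fields that are, up to a dilation, Lipschitz with constant a small multiple of $\log d$. On this class the continuous-time mean field control loss is at least $cd$. Its near-minimizers get the density or the free energy balance wrong, although the class contains fields that get both right.

## 1. Introduction

Deterministic solvers for the Fokker–Planck (FP) equation are attractive because they return more than samples. They give the density, the score and the free energy dissipation along each trajectory. Zhou, Osher and Li [1] train such a solver through a mean field control (MFC) problem. A network represents the velocity field, the score is obtained from the flow of that field, and one loss is minimized over whole trajectories. They report experiments in up to 100 dimensions. Their analysis covers one time step of the Ornstein–Uhlenbeck process, and they leave broader dynamics and longer horizons open.

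An analysis that scales with the dimension needs an accurate flow of moderate conditioning to exist, because the inverse Jacobian of the flow propagates the score and its errors. *This leads to a basic question: when the stochastic dynamic is stable uniformly in the dimension, can a well-conditioned normalizing flow reproduce its score?*

This work answers the question in the negative, even for Langevin dynamics with a nearly quadratic convex potential. There are three results, and their constants do not depend on the dimension $d$.

1. **The score is out of reach (Theorem 1).** For infinitely many $d$ we give an explicit potential and a Gaussian initial density with the following property. At each time in a window of length one, a bi-Lipschitz flow from the Gaussian with mean squared score error at most $cd$ has condition number at least $c\sqrt d$. If its Lipschitz constant is $K\le c\sqrt d$, its inverse Jacobian has $L^4$ norm at least $\exp(cd/K^2)$. No assumption is made on the architecture, the training or the computational budget.

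2. **The velocity and the density are within reach (Theorem 2).** Take any smooth Lipschitz drift, a Gaussian initial density with bounded covariance and precision, and a finite horizon. A field with Lipschitz constant $C\delta^{-3}$ has squared velocity error and relative entropy at most $\delta d$. Time-local score matching over such fields inherits the entropy bound, up to its optimization error.

3. **The MFC loss selects a wrong flow (Theorem 3).** In our example, the continuous-time loss is at least $cd$ on all fields that are, up to a dilation, Lipschitz with constant a small multiple of $\log d$. Every near-minimizer in this class has an error of order $d$ in the density or in the free energy balance.

The mechanism is as follows. Our dynamic writes parity checks of the initial signs of some coordinates into the other coordinates. The noise then erases the signs, so exponentially many sign patterns merge. A well-conditioned invertible map can bring these patterns close together, but it leaves thin seams between them, on which its density is very small. The seams may cost little relative entropy per coordinate, but they dominate the score error.

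### Related work

The trajectory-level loss and the score dynamics appear in [3]. Boffi and Vanden-Eijnden [2] instead fit the score one time step after another. Relative entropy estimates in [2,4] show that a small loss implies an accurate density. We study whether a small loss can be attained.

Known lower bounds on the Lipschitz constants of flows exploit mismatched supports, separated modes or badly scaled targets, and they measure the error in the distribution [5,6,7]. Depth separations are proved in [8]. On the positive side, dimension-free Lipschitz transports exist for well-conditioned log-concave targets [9,10] and for log-Lipschitz perturbations [11]. Bi-Lipschitz approximation through diffusion flows is studied in [12]. The question of which well-behaved distributions admit well-conditioned flows is raised in [10], for affine couplings. Our target has full support and a dimension-free log-Sobolev constant, and it lies on a Langevin path between two well-conditioned log-concave densities. We know of no earlier lower bound of this kind for the score of a flow.

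Our main external input is the existence of good locally testable codes [13,14]. Their geometric meaning, as embeddings of quotients of the cube, is explained in [15]. The use of a quotient to defeat invertibility is inspired by Popa's non-Bernoulli factors of Bernoulli shifts and by Austin's geometric account of them [16,17]. We also use the Maurey–Pisier rotation [18]. Theorem 2 combines ideas from Lasry–Lions regularization [19] and Krylov's shaking of coefficients [20].

Section 2 fixes the setting and Section 3 constructs the example. Sections 4, 5 and 6 prove the three theorems, and Section 7 discusses their limits.

## 2. Theoretical background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the operator norm. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$. The standard Gaussian is $\gamma$. The mean squared score error is the relative Fisher information
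$$\mathrm I(\nu\|\rho)=4\int\big|\nabla\sqrt{\nu/\rho}\big|^2\rho\,dx=\int|\nabla\log\nu-\nabla\log\rho|^2\nu\,dx,$$
which is $+\infty$ unless $\sqrt{\nu/\rho}\in H^1_{\rm loc}$. The positive constants $c$ and $C$ may change from line to line and never depend on $d$.

### 2.1. Fokker–Planck equation

We normalize the diffusion constant to one and consider, on $[0,T]$,
$$\partial_t\rho+\nabla\cdot(\rho b)=\Delta\rho,\qquad dx_t=b(x_t)\,dt+\sqrt2\,dW_t,\qquad x_0\sim\rho_0. \tag{1}$$

**Standing assumption.** The drift $b$ is smooth, and each of its derivatives of order at least one is bounded. For some $L\ge1$ we have $\|\nabla b\|_2\le L$ and $\rho_0=N(m_0,\Sigma_0)$ with $L^{-1}I\preceq\Sigma_0\preceq LI$.

Only $L$ enters our estimates. Under this assumption $\rho$ is smooth and positive, it has Gaussian decay, and the derivatives of $\log\rho$ grow polynomially (Appendix A.1). This justifies the integrations by parts below. The exact velocity field is $f^*=b-\nabla\log\rho$.

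### 2.2. The score-based normalizing flow and its loss

We call a field $f(t,x)$ *admissible* if $\nabla f$ is bounded and $f$, $\nabla f$, $\nabla^2f$ are continuous on each of finitely many closed time stages. Its flow $X_t$ is bi-Lipschitz. Along each trajectory, the density $\nu_t=(X_t)_\#\rho_0$ and its score $s=\nabla\log\nu_t$ satisfy
$$\frac{d}{dt}\log\nu_t=-\nabla\cdot f,\qquad \frac{d}{dt}s=-(\nabla f)^\top s-\nabla(\nabla\cdot f). \tag{2}$$
The propagator of the second equation is $(\nabla X_t)^{-\top}$. The MFC loss of [1] is
$$\mathcal L(f)=\int_0^T\|\mathcal E\|_{\nu_t}^2\,dt,\qquad \mathcal E=f-b+\nabla\log\nu_t. \tag{3}$$
The next identity is the computation behind the estimates of [2,4]. It is proved in Appendix A.1.

**Proposition 1 (Decomposition of the loss).** *If $f$ is admissible and $\mathcal L(f)<\infty$, then for almost every $t$,*
$$\|\mathcal E\|_{\nu_t}^2=\|f-f^*\|_{\nu_t}^2+\mathrm I(\nu_t\|\rho_t)+2\frac{d}{dt}\mathrm D_{\rm KL}(\nu_t\|\rho_t). \tag{4}$$
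*In particular, $\mathcal L(f)\ge\int_0^T\mathrm I(\nu_t\|\rho_t)\,dt$.*

For $b=-\nabla V$, the free energy is $\mathrm D_V(\nu)=\int(\log\nu+V)\nu\,dx$. The exact flow dissipates it at the rate $\|f^*\|^2_{\rho_t}$. For an admissible $f$, the defect in this balance is
$$\mathcal D_t(f)=\frac{d}{dt}\mathrm D_V(\nu_t)+\|f\|_{\nu_t}^2=\int\big(|f|^2+f\cdot\nabla V-\nabla\cdot f\big)\nu_t\,dx .$$
We call $f$ *$\delta$-accurate* if
$$\sup_{t\le T}\mathrm D_{\rm KL}(\nu_t\|\rho_t)\le\delta d\qquad\text{and}\qquad\int_0^T\big(\mathcal D_t(f)\big)_+dt\le\delta d. \tag{5}$$

### 2.3. Log-Sobolev inequality

A probability measure $P$ satisfies $\mathrm{LSI}(\alpha)$ if $\mathrm{Ent}_P(\Psi^2)\le2\alpha\,\mathbb E_P|\nabla\Psi|^2$ for all smooth compactly supported $\Psi$. When $P$ has a locally bounded density, this extends to every $\Psi\in H^1_{\rm loc}$ with $\Psi,\nabla\Psi\in L^2(P)$. We use two consequences. By the Otto–Villani theorem [21],
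$$W_2^2(Q,P)\le2\alpha\,\mathrm D_{\rm KL}(Q\|P)\le\alpha^2\,\mathrm I(Q\|P). \tag{6}$$
By Jensen's inequality, if $\Psi$ vanishes outside a set $A$, then
$$\log\frac1{P(A)}\;\mathbb E_P\Psi^2\le2\alpha\,\mathbb E_P|\nabla\Psi|^2. \tag{7}$$

## 3. A Langevin dynamic built from a code

In this section we define the potential and establish three properties of its dynamic.

### 3.1. Locally testable codes

By [13, Theorem 1], there are constants $w\in\mathbb N$ and $s_0,s_1>0$, and infinitely many $n$, with explicit matrices $H\in\mathbb F_2^{m\times n}$ such that:

- every row and every column of $H$ has at most $w$ ones;
- $\ker H$ has dimension at least $n/4$ and minimum Hamming distance at least $s_0n$;
- $\frac1m\,\mathrm{weight}(Hz)\ge\frac{s_1}{n}\,\mathrm{dist}(z,\ker H)$ for all $z\in\mathbb F_2^n$.

For large $n$ no column vanishes, so $m\ge n/w$ and $\mathrm{weight}(Hz)\ge(s_1/w)\,\mathrm{dist}(z,\ker H)$. After deleting zero rows we also have $m\le wn$.

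We pass to multiplicative notation. Let $N_j$ be the support of row $j$. For a word $\sigma\in\{\pm1\}^n$, put $h_j(\sigma)=\prod_{i\in N_j}\sigma_i$. The code $\mathcal C=\{\sigma:h(\sigma)=\mathbf 1\}$ is a group under coordinatewise multiplication. There is $\beta\in(0,1)$, independent of $n$, such that
$$|\mathcal C|\ge e^{\beta n},\qquad |g-g'|\ge\beta\sqrt n,\qquad \beta\min_{g\in\mathcal C}|\sigma-g\sigma'|\le|h(\sigma)-h(\sigma')| \tag{8}$$
for all distinct $g,g'\in\mathcal C$ and all words $\sigma,\sigma'$.

### 3.2. The potential

Fix $\tau\in(0,1/4]$. Let $d=n+m$ and $x=(u,y)\in\mathbb R^n\times\mathbb R^m$. We take $b=-\nabla V$ with
$$V=\frac{1+2\tau}{2}|u|^2+\frac12|y|^2-V_1,\qquad V_1=\lambda R^2\sum_{j=1}^m\tanh\frac{y^j}{R}\prod_{i\in N_j}\tanh^3\frac{u^i}{R}, \tag{9}$$
and $\rho_0=N(0,R^2I_n)\otimes N(0,I_m)$. Both $V$ and $\rho_0$ are invariant under $(u,y)\mapsto(gu,y)$ for $g\in\mathcal C$.

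Each term of $V_1$ involves at most $w+1$ coordinates, and each coordinate occurs in at most $w$ terms. Hence $\|\nabla^2V_1\|_2\le C\lambda$, with $C$ independent of $R$. Since $|(\tanh^3)'(z)|\le3|z|$ and $|\tanh^3z|\le|z|$, we also have
$$|\partial_{u^i}V_1|\le3w\lambda|u^i|,\qquad|\partial_{y^j}V_1|\le\lambda\min_{i\in N_j}|u^i|,\qquad|\nabla V_1|\le4w\lambda|u|. \tag{10}$$

Set $\ell=48/\beta$. Fix $\lambda>0$ so that $\|\nabla^2V_1\|_2\le\tau$ and $4w\lambda\le\min(\tau,1/\ell)$. Then
$$(1-\tau)I\preceq\nabla^2V\preceq(1+3\tau)I .$$
The constant $R\ge2$ is chosen last, and we put
$$T=\frac{\log R}{1+\tau}+\ell+1,\qquad\alpha=(2R+\sqrt{2T})^2,\qquad r=\frac{\beta^2\sqrt n}{100}.$$

Let $[\,\cdot\,]$ clip each coordinate to $[-1,1]$. For $\xi\in\mathbb R^n$ and $x=(u,y)$, define the 1-Lipschitz functions
$$D(\xi,x)=\min_\sigma\big(|[\xi]-\sigma|^2+|[y]-h(\sigma)|^2\big)^{1/2},\qquad D_0(x)=\min_\sigma|[y]-h(\sigma)|\le D(\xi,x).$$

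**Proposition 2 (Writing and erasure).** *There is a choice of $R$, independent of $n$, with the following properties. For $0<t\le T$, the law of $(u_0,x_t)$ satisfies $\mathrm{LSI}(\alpha)$. For $t\in[T-1,T]$,*
$$\mathbb E\,D(u_0,x_t)\le r/100, \tag{11}$$
*and every Borel map $\hat\sigma:\mathbb R^d\to\{\pm1\}^n$ satisfies*
$$\Pr\big(|[u_0]-\hat\sigma(x_t)|<\beta\sqrt n/2\big)\le e^{-\beta n/4}. \tag{12}$$

*Proof.* *Step 1.* We prove the log-Sobolev inequality. For $\Delta t\le1$ the map $x\mapsto x-\Delta t\,\nabla V(x)$ is 1-Lipschitz. So the Euler–Maruyama approximation of $(u_0,x_t)$ is a $(2R+\sqrt{2T})$-Lipschitz image of a standard Gaussian vector, and it satisfies $\mathrm{LSI}(\alpha)$. The inequality passes to the weak limit $\Delta t\to0$.

*Step 2.* We prove (11). Let $\sigma=\mathrm{sign}(u_0)$ and $\tilde u^i=\sigma_iu^i$. By (10),
$$d\tilde u^i_s=-a^i_s\tilde u^i_s\,ds+\sqrt2\,d\tilde W^i_s,\qquad\tilde u^i_0=|u_0^i|,$$
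where $\tilde W^i=\sigma_iW^i$ and the adapted rate $a^i_s$ lies in $[1+\tau,2]$. Itô's formula for the squared negative part gives $\mathbb E(\tilde u^i_s)_-^2\le1$ for all $s$. Solving the linear equation for $\tilde u^i-\sqrt2\tilde W^i$ gives
$$\tilde u^i_s\ge e^{-2}|u^i_0|-5\max_{[0,1]}|\tilde W^i|\qquad(0\le s\le1).$$

Fix $j$. There is a stationary standard Ornstein–Uhlenbeck process $Y$ such that
$$h_j(\sigma)y^j_t=Y_t+\int_0^te^{s-t}G_s\,ds,\qquad G_s=\lambda R\,\mathrm{sech}^2\frac{y^j_s}{R}\prod_{i\in N_j}\tanh^3\frac{\tilde u^i_s}{R}.$$
If $G_s<0$, then some $\tilde u^i_s$ with $i\in N_j$ is negative. Thus $(G_s)_-\le\lambda\sum_{i\in N_j}(\tilde u^i_s)_-$, and $\int_0^te^{s-t}(G_s)_-ds$ has mean at most $\lambda w\le1$.

Now fix $\kappa>0$. With probability at least $1-w\kappa$, we have $|u_0^i|\ge\kappa R$ for all $i\in N_j$. Recall that $|G_s|\le R/2$. Outside a further event whose probability vanishes as $R\to\infty$, we then have $\tilde u_s^i\ge\kappa R/8$ and $|y^j_s|\le R$ on $[0,1]$. In that case $G_s\ge c_\kappa R$ on $[0,1]$, so
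$$\int_0^te^{s-t}(G_s)_+ds\ge c_\kappa Re^{-T}=c_\kappa e^{-\ell-1}R^{\tau/(1+\tau)}\longrightarrow\infty .$$
Since $\kappa$ is arbitrary, $\Pr(h_j(\sigma)y_t^j<1)\to0$ as $R\to\infty$, uniformly in $n$, $j$ and $t\in[T-1,T]$. Therefore
$$\mathbb E\,D(u_0,x_t)^2\le n\Pr(|u_0^1|<1)+4\sum_{j}\Pr\big(h_j(\sigma)y_t^j<1\big)=o(1)\,n.$$
This gives (11) for a large constant $R$.

*Step 3.* We prove (12). Let $t_0=t-\ell$, so that $t_0\ge(\log R)/(1+\tau)$. Lemma 1 in Appendix A.2, applied to $u$ with $\Lambda=-(1+\tau)$, gives
$$\mathbb E\exp(|u_s|^2/8)\le2^{n/2}\qquad(s\ge t_0).$$

Let $\mathbb P$ be the law of the path on $[0,t]$. Define $\mathbb P'$ by keeping the dynamic up to $t_0$ and then using the drifts
$$-(1+2\tau)u_s-\ell^{-1}e^{-(1+2\tau)(s-t_0)}u_{t_0}\quad\text{for }u,\qquad-y_s\quad\text{for }y.$$
Under $\mathbb P'$ the contribution of $u_{t_0}$ to $u_t$ cancels exactly, so $u_t$ is independent of $(u_0,y_t)$. By the symmetry of $V$ and $\rho_0$, the pairs $(gu_0,x_t)$, $g\in\mathcal C$, then have the same law under $\mathbb P'$. The events $\{|[u_0]-g\hat\sigma(x_t)|<\beta\sqrt n/2\}$ are therefore equally likely, and they are disjoint by (8). Hence the event $A$ in (12) has $\mathbb P'(A)\le e^{-\beta n}$.

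By (10), the two drifts differ by a vector $B_s$ with $|B_s|\le(|u_s|+|u_{t_0}|)/\ell$. Girsanov's theorem gives $d\mathbb P/d\mathbb P'=\exp(M+\frac12\langle M\rangle)$, where $M=2^{-1/2}\int_{t_0}^tB_s\cdot dW_s$. We have $\mathbb E\exp(2M-2\langle M\rangle)\le1$. The Cauchy–Schwarz and Jensen inequalities yield
$$\mathbb E_{\mathbb P}\frac{d\mathbb P}{d\mathbb P'}\le\Big(\mathbb E\,e^{\frac32\int_{t_0}^t|B_s|^2ds}\Big)^{1/2}\le\sup_{s\ge t_0}\Big(\mathbb E\,e^{6|u_s|^2/\ell}\Big)^{1/2}\le2^{12n/\ell}\le e^{\beta n/2}.$$
Finally, $\mathbb P(A)^2\le\mathbb P'(A)\,\mathbb E_{\mathbb P}[d\mathbb P/d\mathbb P']\le e^{-\beta n/2}$. ∎

## 4. Lower bound for the score error

From now on $R$ is fixed by Proposition 2, so $R$, $T$ and $\alpha$ depend only on $\tau$. The relative Fisher information to equilibrium decreases along the dynamic, because $V$ is convex. It follows that $\|\nabla\log\rho_t\|^2_{\rho_t}\le Cd$. A squared error of $cd$ is thus a fixed fraction of the squared size of the score.

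For a bi-Lipschitz bijection $\Phi$ of $\mathbb R^d$, define
$$K_p^+=\big\|\,\|\nabla\Phi\|_2\,\big\|_{L^p(\gamma)},\qquad K_p^-=\big\|\,\|(\nabla\Phi)^{-1}\|_2\,\big\|_{L^p(\gamma)}.$$
The Lipschitz constant of $\Phi$ is $K_\infty^+$, and its *condition number* is $K_\infty^+K_\infty^-$.

**Theorem 1.** *Let $\rho_t$ be the density of the Langevin dynamic of Section 3.2. There is $c=c(\tau)>0$ such that the following holds for all large $d$ in the family. Let $t\in[T-1,T]$, and let $\Phi$ be a bi-Lipschitz bijection of $\mathbb R^d$ with*
$$\mathrm I(\Phi_\#\gamma\,\|\,\rho_t)\le cd. \tag{13}$$

*(a) Then $K_{14}^+K_{14}^-\ge c\sqrt d$. In particular, the condition number of $\Phi$ is at least $c\sqrt d$.*

*(b) If moreover $K_\infty^+\le c\sqrt d$, then $K_4^-\ge\exp\big(cd/(K_\infty^+)^2\big)$.*

*Proof.* Recall that $n\le d\le(w+1)n$. Let $\nu=\Phi_\#\gamma$, let $P$ be the law of $(u_0,x_t)$, and put $dQ=(\nu/\rho_t)(x)\,dP$. The $x$-marginal of $Q$ is $\nu$, and $\mathrm I(Q\|P)=\mathrm I(\nu\|\rho_t)=:\mathrm I$. We take $c$ so small that (13) implies $\alpha\sqrt{\mathrm I}\le r/100$. By (6) and (11),
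$$\mathbb E_\nu D_0\le\mathbb E_QD\le r/50. \tag{14}$$
Fix a 4-Lipschitz function $\zeta:[0,\infty]\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty]$.

*Step 1.* We build a covering space of $O=\{D_0<r\}$. This set is the union of the open sets $O_\sigma=\{x:|[y]-h(\sigma)|<r\}$, and $O_{g\sigma}=O_\sigma$ for $g\in\mathcal C$.

If $O_\sigma$ meets $O_{\sigma'}$, then (8) gives a codeword $g(\sigma,\sigma')$ with
$$|\sigma-g(\sigma,\sigma')\sigma'|<2r/\beta=\beta\sqrt n/50 .$$
Distinct codewords are at least $\beta\sqrt n$ apart. So $g(\sigma,\sigma')$ is unique, and $g(\sigma,\sigma')g(\sigma',\sigma'')=g(\sigma,\sigma'')$ whenever the three sets have a common point.

Let $\tilde O$ be the disjoint union of the sets $O_\sigma\times\{\sigma\}$, with $(x,\sigma)$ and $(x,\sigma')$ identified when $g(\sigma,\sigma')=\mathbf 1$. The preimage of $O_\sigma$ in $\tilde O$ is the disjoint union of the open sheets $O_\sigma\times\{g\sigma\}$, $g\in\mathcal C$. Thus $\tilde O\to O$ is a covering, and $\mathcal C$ acts freely and transitively on each fiber.

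*Step 2.* We show that it is expensive to cut this covering open. Let $\Omega\subset O$ be an open set whose inclusion into $O$ is homotopic to a constant. Let $\omega:\mathbb R^d\to[0,1]$ be locally Lipschitz, with closed support contained in $\Omega$ and with $\nu\{\omega=1\}\ge3/4$. We claim that
$$\int|\nabla\omega|^2d\nu\ge\frac{\beta n}{96\alpha}. \tag{15}$$
We may assume that the left side is finite.

By the homotopy lifting property [22, Proposition 1.30], the covering has a continuous section $S$ over $\Omega$. The images of the sections $gS$, $g\in\mathcal C$, are open, and they partition the preimage of $\Omega$.

Consider the open set $A=\{(\xi,x):D(\xi,x)<r,\ x\in\Omega\}$. For $(\xi,x)\in A$, choose a word $\sigma$ with $|[\xi]-\sigma|^2+|[y]-h(\sigma)|^2<r^2$. Two such words are less than $2r$ apart, so they define the same point $(x,\sigma)\in\tilde O$. The same word works in a neighborhood of $(\xi,x)$, so this map $A\to\tilde O$ is continuous. Hence $A$ is the disjoint union of the open sets $A_g$ on which this point equals $gS(x)$.

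For $x\in\Omega$, let $\hat\sigma_g(x)$ be the lexicographically first word representing $gS(x)$, and extend it by a constant outside $\Omega$. This map is Borel. On $A_g$ we have $|[\xi]-\hat\sigma_g(x)|<r+2r/\beta<\beta\sqrt n/2$. By (12),
$$P(A_g)\le e^{-\beta n/4}\qquad\text{for every }g\in\mathcal C.$$

Put $\Psi=\zeta(D/r)\,\omega\,\sqrt{\nu/\rho_t}$. Its closed support lies in $A$, so each $\Psi\mathbf 1_{A_g}$ belongs to $H^1_{\rm loc}$ and has gradient $\mathbf 1_{A_g}\nabla\Psi$. By (14) and Markov's inequality, $\mathbb E_P\Psi^2\ge\frac34-\frac1{25}\ge\frac12$. We apply (7) to each $\Psi\mathbf 1_{A_g}$ and sum over $g$:
$$\frac{\beta n}{8}\le2\alpha\,\mathbb E_P|\nabla\Psi|^2\le6\alpha\Big(\frac{\mathrm I}{4}+\frac{16}{r^2}+\int|\nabla\omega|^2d\nu\Big).$$
For large $n$, each of the first two terms contributes at most $\beta n/32$. This proves (15).

*Step 3.* We use $\Phi$ to produce such a set $\Omega$. Let $F=D_0\circ\Phi$. For $z_0,z\in\mathbb R^d$, put
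$$z_\theta=z_0\cos\theta+z\sin\theta,\qquad M(z_0,z)=\max_{0\le\theta\le\pi/2}F(z_\theta).$$
For each $z_0$, the set $\Omega=\{x:M(z_0,\Phi^{-1}(x))<r\}$ is open. The map
$$(x,\theta)\mapsto\Phi\big(z_0\cos\theta+\Phi^{-1}(x)\sin\theta\big)$$
contracts it to a point inside $O$.

Now let $z_0,z$ be independent with law $\gamma$. For each $\theta$, the vectors $z_\theta$ and $\partial_\theta z_\theta$ are independent standard Gaussians. Given $z_\theta$, the derivative $\partial_\theta F(z_\theta)$ is therefore a centered Gaussian with standard deviation at most $\|\nabla\Phi(z_\theta)\|_2$. Together with (14), this gives
$$\mathbb E M\le\frac r{50}+\frac\pi2K_1^+. \tag{16}$$

*Step 4.* We prove (b). Write $K=K_\infty^+$. By the choice of $c$ we may assume $K\le r/10$, and then $\mathbb EM\le r/4$. The function $M$ is $K$-Lipschitz on $\mathbb R^{2d}$, so Gaussian concentration gives
$$\Pr(M\ge r/2)\le p:=\exp\big(-r^2/(32K^2)\big)<1/4 .$$
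Fix $z_0$ with $\gamma\{M(z_0,\cdot)\ge r/2\}\le p$, and take $\omega(x)=\zeta\big(M(z_0,\Phi^{-1}(x))/r\big)$. The gradient of $\omega$ vanishes outside a set of $\nu$-measure at most $p$. By (15) and the Cauchy–Schwarz inequality,
$$\frac{\beta n}{96\alpha}\le\frac{16K^2}{r^2}(K_4^-)^2\sqrt p\le(K_4^-)^2\sqrt p .$$
For large $n$ this gives $K_4^-\ge p^{-1/4}$, which is (b).

*Step 5.* We prove (a). By (6), $\int|x|^2d\nu\le Cd$, and hence $-\int\nu\log\nu\le Cd$. The change of variables formula gives
$$-\int\nu\log\nu=-\int\gamma\log\gamma+\mathbb E_\gamma\log|\det\nabla\Phi|\ge-d\log K_{14}^- .$$
So $K_{14}^-\ge c$, and (a) holds if $K_{14}^+>r/100$.

Suppose that $K_{14}^+\le r/100$. Then (16) gives $\Pr(M\ge r/2)\le2/25$. Define
$$\varphi_\theta=\Big(1-\frac{F(z_\theta)}r\Big)_+^{-1},\qquad N(z_0,z)=\frac2\pi\int_0^{\pi/2}\varphi_\theta^4\,d\theta,\qquad B^2=\frac1{r^2}\int_0^{\pi/2}|\partial_\theta F(z_\theta)|^2d\theta .$$
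Since $F$ is Lipschitz, $N$ is finite exactly where $M<r$, and it is locally Lipschitz there. The set $\{N\le24\}$ is closed by Fatou's lemma, and $N\le16$ where $M<r/2$. Hence
$$\omega(x)=\zeta\big(N(z_0,\Phi^{-1}(x))/32\big)$$
is locally Lipschitz, has closed support in $\Omega$, and equals $1$ where $M<r/2$.

On $\{N\le24\}$, the identity $|\partial_\theta\varphi_\theta|=\varphi_\theta^2|\partial_\theta F(z_\theta)|/r$ and the Cauchy–Schwarz inequality give $\max_\theta\varphi_\theta\le C(1+B)$. Therefore, almost everywhere,
$$|\nabla\omega(\Phi(z))|\le\frac Cr(1+B)^5\,\|(\nabla\Phi(z))^{-1}\|_2\int_0^{\pi/2}\|\nabla\Phi(z_\theta)\|_2\,d\theta .$$
By Step 3, $\|B\|_{L^{14}}\le CK_{14}^+/r\le C$. Hölder's inequality with exponents $7/5$, $7$ and $7$ yields
$$\mathbb E_{z_0}\int|\nabla\omega|^2d\nu\le C(K_{14}^+K_{14}^-)^2/r^2 .$$
Since $\frac12+\frac8{25}<1$, Markov's inequality gives a point $z_0$ for which this integral is at most twice its mean and $\nu\{\omega=1\}\ge3/4$. Then (15) gives $K_{14}^+K_{14}^-\ge cn$, which implies (a). ∎

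Part (a) involves only finite moments, so the large Jacobians cannot be dismissed as a worst-case effect. We also remark that Proposition 2 survives when independent standard Gaussian coordinates are appended to $x_t$. The same bounds, with the original $d$, therefore hold after any amount of Gaussian padding, the device used in [10].

## 5. Dimension-free approximation of the velocity field

In this section we show that the obstruction does not come from roughness of $f^*$. We return to a general drift. For an admissible $f$ with densities $\nu_t$, the time-local score matching objective [2,23] of a field $v$ is
$$J_t(v)=\int\big(|v-b|^2-2\nabla\cdot v\big)\nu_t\,dx .$$
When $\nu_t$ has finite Fisher information, it equals $\|v-b+\nabla\log\nu_t\|^2_{\nu_t}$ up to a term independent of $v$.

**Theorem 2.** *Under the standing assumption there is $C=C(L,T)$ with the following property. For each $\delta\in(0,1)$ there is an admissible field $v$ with $\|\nabla v\|_2\le C\delta^{-3}$ such that:*

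*(a) $\displaystyle\int_0^T\|v-f^*\|^2_{\rho_t}dt\le\delta d$.*

*(b) For every admissible $f$ and every $t\le T$,*
$$\mathrm D_{\rm KL}(\nu_t\|\rho_t)\le\delta d+\int_0^t\big(J_s(f)-J_s(v)\big)ds. \tag{17}$$

*(c) If $b=-\nabla V$, then $f=\vartheta(t)v$ is $\delta$-accurate for some piecewise constant $\vartheta$ with values in $[0,1]$.*

The integral in (17) vanishes for $f=v$. It is nonpositive whenever $f$ minimizes $J_s$ at each time over a class containing $v$.

*Proof.* Let $\eta\in(0,1/8]$ be small in terms of $L$ and $T$, and let $k=L^2\eta^{-3}$. We prove the claims with $C\eta$ in place of $\delta$ and then take $\eta=\delta/C$.

*Step 1.* We smooth the drift. Let $\bar b(x)=\mathbb E\,b(x+\sqrt\eta Z)$ with $Z\sim\gamma$. Gaussian integration by parts gives $\nabla(\nabla\cdot\bar b)=\eta^{-1/2}\mathbb E[\nabla b(x+\sqrt\eta Z)^\top Z]$. Hence
$$\|\nabla\bar b\|_2\le L,\qquad|\bar b-b|\le L\sqrt{\eta d},\qquad|\nabla(\nabla\cdot\bar b)|\le L\sqrt{d/\eta}. \tag{18}$$
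Let $\bar\rho=e^{-\phi}$ solve (1) with drift $\bar b$ and initial density $\rho_0$. Then $\mathcal H[\phi]=0$, where
$$\mathcal H[U]=\partial_tU+\bar b\cdot\nabla U+|\nabla U|^2-\Delta U-\nabla\cdot\bar b .$$
Note that $e^{-U}\mathcal H[U]$ is linear in $e^{-U}$.

*Step 2.* We construct an approximate subsolution with bounded Hessian. Let $\phi_z(t,x)=(1-\eta)\phi(t,x-z)$ and $p_z=\nabla\phi_z$. The equation for $\phi$ and (18) give
$$\mathcal H[\phi_z]\le L|z||p_z|-\eta|p_z|^2+L\sqrt{d/\eta}\,|z|+\eta Ld\le(L+1)\eta d+\frac{\eta k}2|z|^2-\frac{3\eta}4|p_z|^2 .$$

Define $q=e^{-\psi}=\mathbb E\,e^{-\phi_z}$ with $z\sim N(0,I/k)$. Let $\langle\cdot\rangle$ be the average in $z$ with weight proportional to $e^{-\phi_z-k|z|^2/2}$. Then
$$\mathcal H[\psi]=\langle\mathcal H[\phi_z]\rangle,\qquad\nabla\psi=\langle p_z\rangle,\qquad\nabla^2\psi=kI-k^2\,\mathrm{Cov}(z)\preceq kI .$$
Integration by parts in $z$ gives $k\langle|z|^2\rangle=d+\langle z\cdot p_z\rangle$, so $k\langle|z|^2\rangle\le2d+\langle|p_z|^2\rangle/k$. Consequently,
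$$\mathcal H[\psi]\le(L+2)\eta d-\frac\eta2|\nabla\psi|^2 .$$

Next put $U(t,x)=\max_{x'}\{\psi(t,x')-k|x-x'|^2\}$, so that $U\ge\psi$. The maximized function is strongly concave, so the maximizer $x'$ is unique and $U$ is smooth. With $A=\nabla^2\psi(x')$,
$$\partial_tU(x)=\partial_t\psi(x'),\qquad p:=\nabla U(x)=\nabla\psi(x')=2k(x'-x),\qquad\nabla^2U(x)=A\Big(I-\frac A{2k}\Big)^{-1}.$$
It follows that $\nabla^2U\succeq A$ and $\|\nabla^2U\|_2\le2k$. Using (18) again,
$$\mathcal H[U](x)\le\mathcal H[\psi](x')+\frac L{2k}|p|^2+\frac{L\sqrt{d/\eta}}{2k}|p|\le(L+3)\eta d. \tag{19}$$
We set $v=\bar b+\nabla U$, so that $\|\nabla v\|_2\le L+2k$.

At $t=0$ all these functions are quadratics centered at $m_0$. Let $\mu$ be an eigenvalue of $\Sigma_0^{-1}$, and put $\mu'=(1-\eta)\mu$. In the corresponding direction, $U$ has curvature $(1/\mu'+1/(2k))^{-1}\le\mu$. The constant term changes by $\frac12\log(1+\mu'/k)-\frac\eta2\log(2\pi/\mu)$. Therefore
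$$\log\rho_0+U(0,\cdot)\le C\eta d. \tag{20}$$

*Step 3.* We compare $q$ with $\rho$. The density $\bar\rho_t(\cdot-z)$ belongs to a diffusion started from $\rho_0(\cdot-z)$, whose drift differs from $b$ by at most $L(|z|+\sqrt{\eta d})$. Girsanov's theorem gives
$$\int\bar\rho_t(x-z)^3\rho_t(x)^{-2}dx\le e^{C(|z|^2+\eta d)}.$$
Apply Lemma 1 to the diffusion with drift $\bar b$, centered along the solution of $\dot m_t=\bar b(m_t)$. With the Cauchy–Schwarz inequality it gives $\int\bar\rho_t^{1/2}\le e^{Cd}$. By Jensen's inequality, $\int\bar\rho_t^{1-4\eta}\le e^{C\eta d}$. Hence
$$\int\frac{q_t^2}{\rho_t}\le\mathbb E\int\frac{\bar\rho_t(x-z)^{2-2\eta}}{\rho_t(x)}dx\le\mathbb E\Big(\int\frac{\bar\rho_t(x-z)^3}{\rho_t(x)^2}dx\Big)^{1/2}\Big(\int\bar\rho_t^{1-4\eta}\Big)^{1/2}\le e^{C\eta d}. \tag{21}$$

*Step 4.* We prove (a). Write $s^*=\nabla\log\rho_t$. We apply Itô's formula to $U(t,x_t)$, bound $\partial_tU$ by (19), and integrate by parts. Adding $\frac d{dt}\int\rho\log\rho=\langle b-s^*,s^*\rangle_{\rho_t}$, we obtain
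$$\int(\log\rho_t+U)\rho_t\,dx\,\Big|_{t=0}^{t=T}\le C\eta d+\int_0^T\Big(\langle b-\bar b,\nabla U+s^*\rangle_{\rho_t}-\|\nabla U+s^*\|^2_{\rho_t}\Big)dt .$$
The value at $t=T$ is at least $-\log\int q_T$, which is at least $-C\eta d$ by (21). With (18) and (20), this gives $\int_0^T\|\nabla U+s^*\|_{\rho_t}^2dt\le C\eta d$. Since $v-f^*=(\bar b-b)+(\nabla U+s^*)$, part (a) follows.

*Step 5.* We prove (b). Along a trajectory of $f$, (2) gives
$$\frac d{dt}(\log\nu_t+U)=\mathcal H[U]+\nabla\cdot(v-f)+(f-v)\cdot\nabla U .$$
Since $\nabla U=(v-b)+(b-\bar b)$, we have
$$(f-v)\cdot\nabla U\le\tfrac12|f-b|^2-\tfrac12|v-b|^2+\tfrac12|b-\bar b|^2 .$$
We integrate in time, take expectations, and use $U\ge\psi$ and (18)–(20):
$$\int\nu_t\log\frac{\nu_t}{q_t}\le C\eta d+\frac12\int_0^t\big(J_s(f)-J_s(v)\big)ds .$$
By Jensen's inequality, $\mathrm D_{\rm KL}(\nu_t\|\rho_t)\le2\int\nu_t\log(\nu_t/q_t)+\log\int q_t^2/\rho_t$. Now (21) gives (17).

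*Step 6.* We prove (c). At each point $t_j$ of a uniform time grid, choose $\vartheta\in[0,1]$ to minimize $J_{t_j}(\vartheta v)$, and keep it until $t_{j+1}$. At $t=t_j$, minimality gives
$$J_t(\vartheta v)-J_t(v)\le0,\qquad\mathcal D_t(\vartheta v)=\tfrac12\vartheta\,\partial_\vartheta J_t(\vartheta v)\le0 .$$
The function $J_t(\vartheta v)$ is quadratic in $\vartheta$. Its coefficients are $\nu_t$-averages of continuous functions of $(t,x)$ with quadratic growth. The speed of a trajectory is bounded by a multiple of $1+|x_0|$, for any choice of $\vartheta(\cdot)$. By dominated convergence, the coefficients have a modulus of continuity in $t$ that does not depend on the grid. On a fine grid, both displayed quantities are therefore at most $\eta$ at all times. Together with (b), this proves (c). ∎

## 6. Consequences for the mean field control problem

We now combine the two theorems. Let $\mathcal F_K$ be the set of admissible fields with
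$$\|\nabla f(t,x)-a(t)I\|_2\le K$$
for some piecewise continuous scalar function $a$. These are the $K$-Lipschitz fields with a scalar skip connection.

**Theorem 3.** *Consider the Langevin dynamic of Section 3.2. There are $c,\delta_0>0$, depending only on $\tau$, such that the following holds for all large $d$ in the family and all $0\le K\le(\log d)/(5T)$.*

*(a) Let $f$ be admissible with $\mathcal L(f)\le cd$. If the symmetric part of $\nabla f$ has its spectrum in $[-\Lambda_-,\Lambda_+]$ everywhere, with $\Lambda_\pm\ge0$, then $(1+\Lambda_++\Lambda_-)e^{2T\Lambda_+}\ge cd$.*

*(b) $\inf_{\mathcal F_K}\mathcal L\ge cd$.*

*(c) Every $\delta_0$-accurate $f\in\mathcal F_K$ satisfies $\mathcal L(f)\ge\inf_{\mathcal F_K}\mathcal L+cd$.*

By (a), a field with small loss and a bounded expansion rate must contract somewhere at a rate of order $d$. For $K=(\log d)/(5T)$, Theorem 2 shows that $\mathcal F_K$ contains $\delta$-accurate fields with $\delta=O((\log d)^{-1/3})$, which tends to zero. By (c), minimizing the loss over $\mathcal F_K$ rejects all of them.

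*Proof.* *Step 1.* We prove (a) and (b). We have $\nu_t=(\Phi_t)_\#\gamma$ with $\Phi_t=X_t\circ\Sigma_0^{1/2}$. In (a), Proposition 1 gives a time $t\in[T-1,T]$ at which (13) holds. By Grönwall's inequality, $K_\infty^+\le Re^{T\Lambda_+}$ and $K_\infty^-\le e^{T\Lambda_-}$. By Theorem 1(b), either $Re^{T\Lambda_+}\ge c\sqrt d$ or $T\Lambda_-\ge cdR^{-2}e^{-2T\Lambda_+}$. Both cases give (a).

For $f\in\mathcal F_K$, the condition number of $\Phi_t$ is at most $Re^{2KT}\le Rd^{2/5}$. By Theorem 1(a), for large $d$,
$$\mathrm I(\nu_t\|\rho_t)\ge cd\qquad(T-1\le t\le T). \tag{22}$$
With Proposition 1, this proves (b).

*Step 2.* We compute the effect of a dilation. Let $f\in\mathcal F_K$ be $\delta_0$-accurate, with $\delta_0\le1$. We may assume $\mathcal L(f)<\infty$. Let $\chi(t)=\sin^2(\pi t/T)$ and $\kappa=1+\mu\chi$, with $\mu\in(0,1]$. The flow $\kappa X_t$ has the velocity
$$f^\mu(t,x)=\kappa f(t,x/\kappa)+(\kappa'/\kappa)x,$$
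which belongs to $\mathcal F_K$. With $s=\nabla\log\nu_t(x)$, its residual at the point $\kappa x$ is
$$\mathcal E^\mu=\kappa f+\kappa'x+\nabla V(\kappa x)+s/\kappa .$$
Substituting $s=\mathcal E-f-\nabla V$, we find
$$\partial_\mu\mathcal E^\mu\big|_{\mu=0}=-\chi\mathcal E+2\chi f+\nabla G,\qquad G=\chi\,x\cdot\nabla V+\tfrac12\chi'|x|^2 .$$

The terms of $V_1$ are products of one-variable functions whose derivatives are Schwartz functions. The operators $\partial_i$ and $x^i\partial_i$ preserve this form. By sparsity, $|\partial_\kappa^2\nabla V(\kappa x)|\le C\sqrt d$ for $\kappa\in[1,2]$. Taylor's formula then gives
$$|\mathcal E^\mu|^2\le|\mathcal E|^2+2\mu\,\mathcal E\cdot(-\chi\mathcal E+2\chi f+\nabla G)+C\mu^2\big(\chi|\mathcal E|^2+|f|^2+|x|^2+d\big). \tag{23}$$

*Step 3.* We estimate the terms of (23). Let $A=\int_0^T\chi\|\mathcal E\|^2_{\nu_t}dt$. By (4), (5) and (22), for small $\delta_0$,
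$$A\ge\int_0^T\chi\,\mathrm I(\nu_t\|\rho_t)\,dt-2\int_0^T\chi'\,\mathrm D_{\rm KL}(\nu_t\|\rho_t)\,dt\ge cd .$$
Since $\rho_t$ satisfies $\mathrm{LSI}(\alpha)$, (6) gives $W_2^2(\nu_t,\rho_t)\le2\alpha\delta_0d$. In particular, $\int|x|^2d\nu_t\le Cd$. We have $\langle\mathcal E,f\rangle_{\nu_t}=\mathcal D_t(f)$, so (5) gives
$$\int_0^T\chi\langle\mathcal E,f\rangle_{\nu_t}dt\le\delta_0d,\qquad\int_0^T\|f\|^2_{\nu_t}dt\le\delta_0d+\mathrm D_V(\rho_0)-\inf\mathrm D_V\le Cd .$$

Finally, put $\Gamma=\partial_tG-\nabla V\cdot\nabla G+\Delta G$. Integration by parts gives
$$\langle\mathcal E,\nabla G\rangle_{\nu_t}=\frac d{dt}\int G\,d\nu_t-\int\Gamma\,d\nu_t .$$
The function $G$ vanishes at $t=0$ and $t=T$, so $\int_0^T\!\int\Gamma\,d\rho_t\,dt=0$ by (1). The structure noted in Step 2 gives $|\nabla\Gamma|\le C(|x|+\sqrt d)$. An optimal coupling of $\nu_t$ and $\rho_t$ then yields
$$\int_0^T\langle\mathcal E,\nabla G\rangle_{\nu_t}dt=\int_0^T\!\!\int\Gamma\,d(\rho_t-\nu_t)\,dt\le C\sqrt{\delta_0}\,d .$$

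Integrating (23), we conclude that
$$\mathcal L(f^\mu)-\mathcal L(f)\le-2\mu A+C\mu\sqrt{\delta_0}\,d+C\mu^2(A+d).$$
Since $A\ge cd$, the right side is at most $-\mu A$ when $\delta_0$ and $\mu$ are small constants. This proves (c). ∎

## 7. Conclusion and discussions

We have shown that taking the score from an invertible flow is a real restriction in high dimensions. For a nearly quadratic convex potential, well-conditioned flows reproduce the velocity and the density per coordinate, but not the score. The MFC loss contains the score error, so it stays large and biases its minimizers. A convergence theory for this loss that is uniform in the dimension must therefore allow the conditioning to grow, or assume more than smoothness, sparsity and strong convexity. Inequality (17) offers another certificate, in which only the excess of the time-local objective over the best Lipschitz field is counted.

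The results have limits. The example is a worst case with very small constants, so it does not contradict the experiments in [1]. Theorem 3 concerns the continuous-time loss, and its part (c) concerns joint rather than stage-by-stage minimization. Theorem 2 controls Lipschitz constants and says nothing about the number of network parameters.

Three questions remain open. First, we do not know whether the rate $\sqrt d$ in Theorem 1 is sharp, or whether velocity fields with Lipschitz constant $O(\log d)$ always achieve a small loss per coordinate. Second, it would be useful to know whether physical models with exponentially many merging histories show the same obstruction. Third, the underdamped case is not treated here.

## Appendix A. Derivation of formulas

### A.1. Regularity and decomposition of the loss

Let $dY_s=-b(Y_s)\,ds+\sqrt2\,dW_s$ with $Y_0=x$. The Feynman–Kac formula reads
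$$\rho_t(x)=\mathbb E\Big[\rho_0(Y_t)\exp\Big(-\int_0^t\nabla\cdot b(Y_s)\,ds\Big)\Big].$$
In this paragraph only, constants may depend on $d$ and $b$. The exponential factor is bounded above and below, and its $x$-derivatives and those of $Y_s$ are bounded. Grönwall's inequality gives two-sided Gaussian bounds on $\rho_t$. For each $j$ and each $\Lambda>0$,
$$|\nabla^j\rho_t(x)|\le C\,\mathbb E\big[(1+|Y_t|)^j\rho_0(Y_t)\big]\le C(1+\Lambda)^j\rho_t(x)+Ce^{-c\Lambda^2}.$$
Taking $\Lambda$ to be a large multiple of $1+|x|$ shows that $\nabla^j\rho_t/\rho_t$ grows polynomially. Time derivatives follow from (1).

*Proof of Proposition 1.* By (2) and the continuity equation for $(\rho,f^*)$, along a trajectory of $f$,
$$\frac d{dt}\log\frac{\nu_t}{\rho_t}=-\nabla\cdot(f-f^*)-(f-f^*)\cdot\nabla\log\rho_t .$$
The right side grows polynomially and $\nu_t$ has Gaussian tails, so we may take expectations. Since $\mathcal L(f)<\infty$, we have $\nabla\log\nu_t\in L^2(\nu_t)$ for almost every $t$. At those times, integration by parts gives
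$$\frac d{dt}\mathrm D_{\rm KL}(\nu_t\|\rho_t)=\big\langle f-f^*,\nabla\log(\nu_t/\rho_t)\big\rangle_{\nu_t}.$$
Expanding the square of $\mathcal E=(f-f^*)+\nabla\log(\nu_t/\rho_t)$ proves (4). ∎

### A.2. An exponential moment bound

**Lemma 1.** *Let $dx_s=B_s\,ds+\sqrt2\,dW_s$ in $\mathbb R^n$, where $B$ is adapted and $x_s\cdot B_s\le\Lambda|x_s|^2$ for some $\Lambda\in\mathbb R$. Let $x_0$ be a centered Gaussian with covariance at most $\varsigma_0I$, and let $\dot\varsigma=2\Lambda\varsigma+2$. Then $\mathbb E\exp(|x_t|^2/(4\varsigma_t))\le2^{n/2}$.*

*Proof.* Let $dY_s=\Lambda Y_s\,ds+\sqrt2\,dW_s$ and $G(s,x)=\mathbb E[\exp(|Y_t|^2/(4\varsigma_t))\mid Y_s=x]$. Then $G(s,x)=a_1(s)e^{a_2(s)|x|^2}$ with $a_1,a_2>0$. By Itô's formula and the assumption on $B$, the process $G(s,x_s)$ is a positive local supermartingale. Hence $\mathbb E\,G(t,x_t)\le\mathbb E\,G(0,x_0)$. The right side is largest when $x_0\sim N(0,\varsigma_0I)$, and in that case it equals $2^{n/2}$. ∎
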